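# How Close Are the Bad Minima? The Limits of the Volume Hypothesis in Deep Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The volume hypothesis explains generalization by the scarcity of bad minima. Alexander et al. proved it for deep matrix factorization: at depth $d$, Guess & Check (G&C) generalizes with probability $1-O(1/d)$. We determine how far this guarantee extends from a random interpolator to the interpolators around it. First, we prove that once the weights found by G&C are doubled, changing boundedly many layers by a total of $O(1/d)$ yields a global minimum with any prescribed predictions on unseen data. The order $1/d$ is optimal. We also find the exact scaling factor at which the distance to the bad interpolators drops from $\Theta(\sqrt d)$ to $\Theta(1/d)$. Second, we prove that the flattest bad interpolator within distance $\rho$ of the scaled weights has sharpness $\exp(\Theta((d/\rho^2)^{1/3}))$. Both results rest on a steering theorem for products of Gaussian matrices, a quantitative and exact counterpart of the Mañé–Bochi perturbation argument.

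## 1 Introduction

An overparameterized neural network can fit its training data with weight settings that generalize and with weight settings that do not. The *volume hypothesis* [9] asserts that the former far outweigh the latter. If so, one may train by *Guess & Check* (G&C), which draws weight settings from a prior until one fits.

Alexander, Slutzky, Ran-Milo and Cohen [1] tested this hypothesis in matrix factorization, and showed that it fails at large width and holds at large depth. Their depth theorem concerns a rank one ground truth and a normalized Gaussian prior. It states that G&C generalizes with probability $1-O(1/d)$, where $d$ is the depth. They suggest a practical consequence: where the hypothesis holds, changing the optimizer should not put generalization at risk.

An optimizer, however, does not return a random interpolator. It starts from a random point and then moves in a data-dependent way. A guarantee that is indifferent to the optimizer must therefore cover *every* interpolator near a random draw. We ask how far the depth theorem can be improved in this direction, and give matching upper and lower bounds.

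Our first contribution shows that bad interpolators lie arbitrarily close to the ray through a G&C solution $\theta$. We identify critical scales $1=s_1<s_2<\dots<s_k<2$, where $k$ is the width. If $s>s_q$, then a ball of radius $O(1/d)$ around $s\theta$ realizes every bounded matrix of rank at most $q$. Only boundedly many layers need to change, and the radius is optimal. If $s<s_q$, then even a ball of radius $c\sqrt d$ contains only matrices exponentially close to lower rank. The prior discards the overall scale, so an $O(1/d)$ change to the underlying Gaussian draw turns the output of G&C into any matrix of unit norm.

As a second contribution, we determine how sharp these nearby bad interpolators must be. Above the critical scale, the least sharpness of a bad interpolator within distance $\rho$ is $\exp(\Theta((d/\rho^2)^{1/3}))$. It is exponential in $d$ at distance $1/d$, and exponential in $d^{1/3}$ at unit distance. It becomes polynomial at a distance that is still a vanishing fraction of $\|\theta\|$.

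### 1.1 Paper Organization

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results and sketches their proofs. Sections 5 and 6 give limitations and conclusions. Full proofs are in Appendices A–D.

## 2 Related Work

The volume hypothesis has been examined experimentally [9, 19, 20] and through generalization bounds for random interpolators [1, 8, 16]. These works measure the bad set but do not locate it. Huang et al. [13] observed in experiments that bad minima are sharp and of small volume, yet appear close to every iterate of training. Liu et al. [15] reached bad minima from adversarial initializations. Our theorems prove a version of the picture in [13], with tight rates. Sharpness in deep matrix factorization was analyzed by Gatmiry et al. [10], and the sharpness of bad interpolators in homogeneous networks by Vardhan et al. [21]. We are not aware of an earlier law relating sharpness to distance from a random draw.

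The closest mathematical work concerns perturbations of linear cocycles. The idea of exchanging a fast and a slow direction at a time when they nearly coincide is due to Millionshchikov [17] and Mañé, and was developed by Bochi [5] and Bochi and Viana [7]. Bochi and Bonatti [6] described the Lyapunov spectra attainable along periodic orbits. These results allow each factor a perturbation of fixed size, and they control growth rates. For Gaussian factors, we obtain the optimal total size $1/d$ and control the product exactly. Random perturbations have the opposite effect, and open gaps between singular values [3, 4].

Three known ingredients deserve credit. The Lyapunov exponents of Gaussian products were computed by Newman [18]; see [12] for the concentration bounds used in [1]. Lemma D.3 and Proposition 1 are finite-depth forms of the upper semicontinuity of Lyapunov exponents [2]. Lemma A.1 is a hitting-time form of the Kesten–Goldie tail phenomenon [11, 14]. We prove the versions that we need.

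## 3 Preliminaries

### 3.1 Notation

We write $[d]=\{1,\dots,d\}$. For a matrix, $\|\cdot\|$ is the spectral norm and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. For a vector or a tuple of matrices, $\|\cdot\|$ is the Euclidean norm of all entries. The matrix $E_{ab}$ has a one in entry $(a,b)$ and zeros elsewhere.

Positive constants $c,C$ may change from line to line. They may depend on the fixed parameters of a statement, including the data, the width and the loss thresholds. They never depend on $d$, $N$, $t$, $\ell$ or $\rho$.

### 3.2 Low Rank Matrix Sensing

We use the setting of [1, Theorem 2]. The ground truth $W^*\in\mathbb R^{m\times m'}$ has rank one and $\|W^*\|_F=1$, where $m,m'\ge2$. There are $n<mm'$ measurement matrices $A_i$, and $\mathcal A(W)=(\langle A_i,W\rangle)_{i=1}^n$. We assume the restricted isometry property (RIP) of order two: for some $\delta\in(0,1)$,
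$$(1-\delta)\|W\|_F^2\le\|\mathcal A(W)\|^2\le(1+\delta)\|W\|_F^2\qquad\text{whenever }\operatorname{rank}W\le2 .$$
Let $\mathcal B$ be an orthonormal basis of $\ker\mathcal A$. The training and generalization losses are
$$\mathcal L_{\rm train}(W)=\frac1n\|\mathcal A(W-W^*)\|^2,\qquad \mathcal L_{\rm gen}(W)=\frac1{|\mathcal B|}\sum_{A\in\mathcal B}\langle A,W-W^*\rangle^2 .$$

### 3.3 Matrix Factorization

Fix a width $k\ge\max\{m,m'\}$ and let $d\ge2$. A *weight setting* is a tuple $\theta=(W_1,\dots,W_d)$ with $W_1\in\mathbb R^{k\times m'}$, $W_d\in\mathbb R^{m\times k}$ and all other layers in $\mathbb R^{k\times k}$. It represents $W(\theta)=W_d\cdots W_1$ and inherits the losses of this matrix. Its *sharpness* is the trace of the Hessian of the training loss,
$$S(\theta)=\operatorname{Tr}\nabla^2_\theta\,\mathcal L_{\rm train}(W(\theta)).$$

### 3.4 Guess & Check

The prior is the normalized Gaussian prior of [1]. The entries of each layer are drawn independently from a centered Gaussian whose variance is inversely proportional to the layer's number of columns. Every layer is then divided by $\|W_d\cdots W_1\|_F^{1/d}$.

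Given $\epsilon_{\rm train}>0$, G&C returns a sample from this prior conditioned on $\mathcal L_{\rm train}<\epsilon_{\rm train}$. Throughout Section 4, $\theta$ denotes this sample.

### 3.5 Products of Gaussian Matrices

A *block* of length $N$ is a tuple $\mathbf G=(G_1,\dots,G_N)$ of independent $k\times k$ standard Gaussian matrices. We write $\Pi(\mathbf G)=G_N\cdots G_1$. The Lyapunov exponents and their partial sums are
$$\lambda_i=\mathbb E\log\chi_{k-i+1},\qquad \Lambda_i=\lambda_1+\dots+\lambda_i .$$
The integral formula for the digamma function gives
$$\lambda_i-\lambda_{i+1}=\int_0^1\frac{x^{k-i-1}}{1+x}\,dx>0 .\tag{1}$$
Let $g$ be the least of these gaps.

Set $Q_0=I$ and take successive QR decompositions $G_jQ_{j-1}=Q_jR_j$. The upper triangular matrices $R_j$ are i.i.d. Their entries are independent, with $(R_j)_{ii}\sim\chi_{k-i+1}$ and standard Gaussians above the diagonal. We have $\Pi(\mathbf G)=Q_NR_N\cdots R_1$. A perturbation of $R_j$ corresponds to a perturbation of $G_j$ with the same norm.

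The $i$th exterior power $\wedge^iX$ is multiplicative in $X$ and has norm $\sigma_1(X)\cdots\sigma_i(X)$. With $\omega_i=e_1\wedge\dots\wedge e_i$,
$$\|\wedge^i\Pi(\mathbf G)\,\omega_i\|=\prod_{j\le N}\prod_{a\le i}(R_j)_{aa}.\tag{2}$$

## 4 Theoretical Analysis

### 4.1 Bad Interpolators and Critical Scales

Fix $\epsilon_{\rm gen}>n\epsilon_{\rm train}/((1-\delta)|\mathcal B|)$. As in [1], this is a constant multiple of the training threshold, large enough that every rank one fit generalizes.

**Definition 1.** A matrix, or a weight setting representing it, is *bad* if $\mathcal L_{\rm train}<\epsilon_{\rm train}$ and $\mathcal L_{\rm gen}>\epsilon_{\rm gen}$. Let $q^*$ be the least rank of a bad matrix. The thresholds are *generic* if, for some $\eta>0$, replacing them by $e^{\eta}\epsilon_{\rm train}$ and $e^{-\eta}\epsilon_{\rm gen}$ leaves $q^*$ unchanged.

Bad matrices exist because $\ker\mathcal A\ne\{0\}$, and Lemma B.4 gives $q^*\ge2$. Almost all thresholds are generic, since $q^*$ is an integer that varies monotonically with $\eta$.

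**Definition 2.** For $q\in[k]$, the $q$th *critical scale* is $s_q=\exp(\lambda_1-\Lambda_q/q)$.

By (1), $1=s_1<\dots<s_k$ and $s_2=1+\frac1{4k}+O(k^{-2})$. Moreover,
$$k\log s_k=\sum_{p=1}^{k-1}\int_0^1\frac{p\,x^{p-1}}{1+x}\,dx=\sum_{p=1}^{k-1}\int_0^1\frac{du}{1+u^{1/p}}\le(k-1)\log2,$$
so $s_k<2$. At width five, which is used in the depth experiments of [1], $s_2\approx1.07$.

### 4.2 Above the Critical Scale: Bad Minima at Distance $1/d$

Theorem 1 shows that a scaled G&C solution passes from rigid to fully steerable at radius of order $1/d$.

**Theorem 1.** *Fix $s>0$ and $q\le\min\{m,m'\}$. There are constants $c,C,K$ such that the following hold for all $d\ge2$ and $0<t\le d$.*

*(i) Suppose $s>s_q$. With probability at least $1-Ce^{-ct}$, every matrix $M$ with $\operatorname{rank}M\le q$ and $\|M\|\le e^{cd}$ equals $W(\theta')$ for some $\theta'$ that satisfies $\|\theta'-s\theta\|\le t/d$ and differs from $s\theta$ in at most $K$ layers.*

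*(ii) With probability at least $1-Ct-Ce^{-cd}$, every $\theta'$ with $\|\theta'-s\theta\|\le t/d$ satisfies $\sigma_2(W(\theta'))\le e^{-cd}\sigma_1(W(\theta'))$ and is not bad.*

Taking $s=2$ in part (i) gives exact global minima with any prescribed component in $\ker\mathcal A$. For example, let $M$ be $W^*$ with this component negated. Then $M$ has zero training loss and four times the generalization loss of the zero matrix. It also has unit norm, so the resulting $\theta'$ is exactly what the prior's normalization produces from an $O(1/d)$ perturbation of the Gaussian draw behind $\theta$.

Part (i) follows from a statement about Gaussian products alone. Call a set of matrices *$(\rho,K)$-reachable* if each of its members equals $\Pi(\mathbf G+\boldsymbol\Delta)$ for some $\boldsymbol\Delta$ with $\|\boldsymbol\Delta\|\le\rho$ and at most $K$ non-zero layers.

**Theorem 2.** *Fix $q\in[k]$ and $\eta>0$. There are constants $c,C,K$ such that for all $N\ge1$ and $\rho\in(0,1]$, with probability at least $1-Ce^{-c\rho N}$ over a block of length $N$, the set*
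$$\{M\in\mathbb R^{k\times k}:\ \operatorname{rank}M\le q,\ \|M\|\le e^{(\Lambda_q/q-\eta)N}\}$$
*is $(\rho,K)$-reachable.*

Lemma D.6 shows that the radius $1/N$ is optimal, and Lemma D.3 shows that the exponent $\Lambda_q/q$ is optimal.

*Proof sketch (full proofs in Appendices A and B).* A time-dependent change of basis makes the product diagonal. The cotangent of the angle between two adjacent basis directions follows a random affine recursion whose multiplier has mean exactly one. It therefore reaches size $x$ within $O(x)$ layers. At such a layer, a perturbation of size $1/x$ exchanges the two directions.

Nearly singular layers allow the slowest direction to be damped by any factor at a similar cost. Combining these moves realizes every sufficiently small matrix. Short steered intervals then let $q$ directions take turns at the $q$ fastest growth rates, which gives the exponent $\Lambda_q/q$.

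For Theorem 1(ii), the sensitivity of the product to each layer has a tail of order $1/x$. The sensitivities of all $d$ layers thus have Euclidean norm $O(d)$. ∎

### 4.3 Below the Critical Scale: A Safe Ball

The scaling in Theorem 1 cannot be reduced.

**Proposition 1.** *Suppose $2\le q\le\min\{m,m'\}$ and $0<s<s_q$. With probability at least $1-Ce^{-cd}$, every $\theta'$ with $\|\theta'-s\theta\|\le c\sqrt d$ satisfies $\sigma_q(W(\theta'))\le e^{-cd}$. No such $\theta'$ is bad if $q=2$, or if $q=q^*$ and the thresholds are generic.*

The case $s=1$, $q=2$ upgrades the depth theorem of [1] to a whole ball, with exponentially small failure probability. Together with Theorem 1, this locates the bad interpolators.

**Corollary 1.** *Suppose the thresholds are generic, and let $d\to\infty$. In probability, the distance from $s\theta$ to the set of bad weight settings is*
$$\Theta(\sqrt d)\quad\text{if } s<s_{q^*},\qquad\qquad \Theta(1/d)\quad\text{if } s>s_{q^*}.$$
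*The angle between $\theta$ and this set is $\Theta(d^{-3/2})$ in probability.*

### 4.4 Increasing Distance: Decreasing Sharpness

The sharpness of $\theta$ itself is $O(d^2)$ in probability (Appendix C.1). Nearby bad interpolators are far sharper, and Theorem 3 says by how much.

**Theorem 3.** *Fix a bad matrix $M$ of rank $q$, and fix $s>s_q$. Let $d\ge2$ and $\log d\le\ell\le d$, and put $\rho=\sqrt{d/\ell^3}$. With probability at least $1-C\ell/d$, both of the following hold.*

*(i) Some $\theta'$ with $\|\theta'-s\theta\|\le\rho$ satisfies $W(\theta')=M$ and $S(\theta')\le e^{C\ell}$.*

*(ii) Every bad $\theta'$ with $\|\theta'-s\theta\|\le\rho$ satisfies $S(\theta')\ge e^{c\ell}$.*

Since $\ell=(d/\rho^2)^{1/3}$, this is the law stated in the introduction. It covers radii from order $1/d$ up to $\sqrt d/(\log d)^{3/2}$.

*Proof sketch (full proof in Appendix C).* Divide the layers into blocks of length about $\ell$. Steering one block costs about $1/\ell$, so steering all $d/\ell$ of them costs about $\sqrt{d/\ell^3}$. Doing so keeps all partial products below $e^{C\ell}$.

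Conversely, with this budget and somewhat shorter blocks, some block is perturbed too little to close any gap between its singular values. Passing a rank two signal through that block forces sharpness $e^{c\ell}$. ∎

## 5 Limitations

Like the depth theorem of [1], our results assume linear activation, a Gaussian prior and a rank one ground truth. We also require $k\ge\max\{m,m'\}$, whereas [1] requires only $k\ge\min\{m,m'\}$. The constants are not tracked as functions of the width or the thresholds. The boundary case $s=s_{q^*}$ is left open, as is the leading constant in the exponent of Theorem 3. Finally, we prove that nearby bad minima exist. We do not claim that gradient descent or Adam finds them, and we report no experiments.

## 6 Conclusion

In deep matrix factorization, the volume hypothesis extends from a random interpolator to a ball of radius $c\sqrt d$ around it. It does not extend to any cone of fixed opening. Although the bad set has exponentially small volume, it comes within angle $\Theta(d^{-3/2})$ of a typical G&C solution. What separates nearby bad minima from good ones is their norm and their sharpness, and we quantified both. A guarantee for a broad class of optimizers must therefore use more than volume, for example control of one of these two quantities.

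## References

[1] Y. Alexander, Y. Slutzky, Y. Ran-Milo, N. Cohen. Do neural networks need gradient descent to generalize? A theoretical study. NeurIPS, 2025. arXiv:2506.03931.

[2] A. Arbieto, J. Bochi. $L^p$-generic cocycles have one-point Lyapunov spectrum. Stochastics and Dynamics 3, 2003.

[3] J. Atnip, G. Froyland, C. González-Tokman, A. Quas. Universal gap growth for Lyapunov exponents of perturbed matrix products. arXiv:2312.03181.

[4] S. Bednarski, J. DeWitt, A. Quas. Effective gaps between singular values of non-stationary matrix products subject to non-degenerate noise. arXiv:2507.04058.

[5] J. Bochi. Genericity of zero Lyapunov exponents. Ergodic Theory and Dynamical Systems 22, 2002.

[6] J. Bochi, C. Bonatti. Perturbation of the Lyapunov spectra of periodic orbits. Proc. London Math. Soc. 105, 2012.

[7] J. Bochi, M. Viana. The Lyapunov exponents of generic volume-preserving and symplectic maps. Annals of Mathematics 161, 2005.

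[8] G. Buzaglo et al. How uniform random weights induce non-uniform bias. ICML, 2024.

[9] P. Chiang et al. Loss landscapes are all you need. ICLR, 2023.

[10] K. Gatmiry et al. The inductive bias of flatness regularization for deep matrix factorization. arXiv:2306.13239.

[11] C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. Annals of Applied Probability 1, 1991.

[12] B. Hanin, G. Paouris. Non-asymptotic results for singular values of Gaussian matrix products. GAFA 31, 2021.

[13] W. R. Huang et al. Understanding generalization through visualizations. arXiv:1906.03291.

[14] H. Kesten. Random difference equations and renewal theory for products of random matrices. Acta Mathematica 131, 1973.

[15] S. Liu, D. Papailiopoulos, D. Achlioptas. Bad global minima exist and SGD can reach them. NeurIPS, 2020.

[16] S. Madhow, Y.-X. Wang. "Deep lifts": Neural networks can generalize even with the dumbest optimizer. arXiv:2610.23009.

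[17] V. M. Millionshchikov. A proof of the attainability of the central exponents of linear systems. Siberian Mathematical Journal 10, 1969.

[18] C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. Comm. Math. Phys. 103, 1986.

[19] A. Pakman, L. Kreimer, Y. Berchenko. Revisiting the volume hypothesis. ICML, 2026. arXiv:2606.31282.

[20] A. Peleg, M. Hein. Bias of stochastic gradient descent or the architecture. ICML, 2024.

[21] H. Vardhan, H. Taheri, A. Mazumdar. Flatness and generalization: Learning multi-index models with homogeneous neural networks. arXiv:2606.04429.

## Appendix A. Proof of Theorem 2

Appendix A.1 bounds the waiting time until two directions nearly coincide. Appendix A.2 uses such times to reach all small matrices, and Appendix A.3 obtains the optimal exponent. The auxiliary lemmas in Appendix D do not depend on the other appendices.

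Enlarging $C$ makes the claims vacuous when $\rho N$ is bounded. We therefore assume that $\rho N$ is large. In particular, $N$ is large and $\rho\ge1/N$.

### A.1 Waiting for Two Directions to Nearly Coincide

**Lemma A.1.** *Let $p\ge2$. Consider the Markov chain $z\mapsto z'=(a'z-b)/a$, where $a\sim\chi_p$, $a'\sim\chi_{p-1}$ and $b\sim\mathcal N(0,1)$ are drawn independently at each step. There is $C_1$ such that, for every $x\ge1$ and every starting point, the first time $\tau\ge0$ at which $|z_\tau|\ge x$ satisfies $\mathbb E\tau\le C_1x$.*

*Proof.* We construct a function with uniformly positive drift, and then bound the overshoot.

*Drift.* The moments of the chi distribution give
$$\mathbb E[a']\;\mathbb E[1/a]=\frac{\sqrt2\,\Gamma(p/2)}{\Gamma((p-1)/2)}\cdot\frac{\Gamma((p-1)/2)}{\sqrt2\,\Gamma(p/2)}=1 .$$
Since $a'z-b$ takes both signs, the continuous function $f_1(z)=\mathbb E|z'|-|z|$ is strictly positive. Also,
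$$f_2(z):=\mathbb E\log\frac{1+|z'|}{1+|z|}\le\mathbb E\log\Big(\frac{a'}a+\frac{1+|b|/a}{1+|z|}\Big).$$
The right side is finite, and it decreases to $\mathbb E\log(a'/a)<0$ as $|z|\to\infty$. Hence $f_2$ is bounded above, and is at most a negative constant outside a compact set.

For a small $\varepsilon\in(0,1]$, we thus have $f_1-\varepsilon f_2\ge c$ everywhere. In other words, $\Phi(z)=|z|-\varepsilon\log(1+|z|)$ has drift at least $c$. Note that $0\le\Phi(z)\le|z|$.

*Overshoot.* Suppose $|z|<x$ and put $h=\max\{1,|z|\}$. We have $|z'|\le h(a'+|b|)/a$ and $\mathbb P(a\le y)\le Cy^p$. Therefore $\mathbb P(|z'|\ge u)\le C(h/u)^p$ for all $u>0$.

Conversely, $|z'|\ge x$ holds whenever $a'\ge1$, $|b|\ge1$, $bz\le0$ and $a\le h/x$. So $\mathbb P(|z'|\ge x)\ge c(h/x)^p$. Integrating the upper tail and using $p\ge2$ gives
$$\mathbb E\big[|z'|;\,|z'|\ge x\big]\le Cx\,\mathbb P(|z'|\ge x).$$

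Assume $|z_0|<x$, since otherwise $\tau=0$. Summing the last inequality over the possible values of $\tau$ gives $\mathbb E[|z_\tau|;\tau\le j]\le Cx$ for every $j$. Optional stopping yields
$$c\,\mathbb E\min\{\tau,j\}\le\mathbb E\,\Phi(z_{\min\{\tau,j\}})\le(1+C)x .$$
Let $j\to\infty$. ∎

### A.2 Reaching All Small Matrices

**Lemma A.2.** *There are $C_2,K_0$ such that for all $N\ge1$ and $\rho\in(0,1]$, with probability at least $1-Ce^{-c\rho N}$, the set $\{M:\|M\|\le e^{-C_2N}\}$ is $(\rho,K_0)$-reachable.*

*Proof.* The set is invariant under multiplication by $Q_N$. We may therefore work with the triangular matrices $R_j$ of Section 3.5.

**Step 1: diagonal coordinates.** Let $D_j$ be the diagonal part of $R_j$, and write $D_{(u,v]}=D_v\cdots D_{u+1}$. Define
$$V_N=I,\qquad V_{j-1}=R_j^{-1}V_jD_j .$$
Each $V_j$ is unit upper triangular and depends only on $R_{j+1},\dots,R_N$. By construction, $V_j^{-1}R_jV_{j-1}=D_j$.

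With $T=R_N\cdots R_{j+1}$, we have $V_j^{-1}=\operatorname{diag}(T)^{-1}T$. For $a<b$, its entry $T_{ab}/T_{aa}$ is an $a\times a$ minor of $T$ divided by the leading such minor. Its absolute value is thus at most $\|\wedge^aT\|/\|\wedge^aT\,\omega_a\|$. By Lemma D.1, this ratio exceeds $x$ with probability at most $C/x$. The entries of $V_j$ are polynomials in those of $V_j^{-1}$.

Fix a small $\eta>0$, to be chosen in terms of $k$. By a union bound and Lemma D.2, with probability at least $1-Ce^{-cN}$,
$$\|R_j\|_F,\ \|V_j\|,\ \|V_j^{-1}\|\le e^{\eta N},\qquad \big|\log(D_{(u,v]})_{ii}-\lambda_i(v-u)\big|\le\eta N\tag{3}$$
for all $j$, $i$ and $u<v$.

**Step 2: special layers.** Put $J=k^2+3k(k-1)(2k^2+1)$ and $\rho'=\rho/(2J)$. Divide $[N]$ into $J$ intervals, called *windows*, each of length at least $N/(2J)$. We claim that, with probability at least $1-Ce^{-c\rho N}$, the second half of every window contains:

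- an index $j$ with $(R_j)_{kk}\le\rho'/2$;
- for each $i<k$, an index $j$ at which $z_j:=(V_j)_{i,i+1}$ satisfies $|z_j|\ge2k/\rho'$, and $\|R_j\|_F\le2k$.

The first assertion holds because the $(R_j)_{kk}$ are independent $\chi_1$ variables. For the second, entry $(i,i+1)$ of the identity $R_jV_{j-1}=V_jD_j$ reads
$$z_{j-1}=\frac{(R_j)_{i+1,i+1}\,z_j-(R_j)_{i,i+1}}{(R_j)_{ii}} .$$
Run backward in $j$, this is the chain of Lemma A.1 with $p=k-i+1$.

Let $x=2k/\rho'$. From any state, the chain reaches $|z_j|\ge x$ within $2C_1x$ steps with probability at least $1/2$. At that index, $R_j$ has not yet been exposed, and $\|R_j\|_F\le2k$ with probability at least $3/4$. So a run of $\lceil2C_1x\rceil+1$ consecutive indices contains a suitable one with probability at least $3/8$, conditionally on all later layers. Each half window contains at least $c\rho N$ disjoint runs, which proves the claim.

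From now on we assume (3) and the claim. The rest of the argument is deterministic.

**Step 3: three moves.** If the layers of a window $(u,v]$ are changed to $R_j'$, call $V_v^{-1}R_v'\cdots R_{u+1}'V_u$ its *transfer matrix*. The frames $V_j$ are always those of the unperturbed layers. The full product is the product of the transfer matrices, multiplied on the right by $V_0^{-1}$.

We will change at most two layers per window, each by at most $\rho'$ in Frobenius norm. This gives total norm at most $\rho$, with $K_0=2J$.

Replacing $R_{u+1}$ by $R_{u+1}V_uYV_u^{-1}$ multiplies the transfer matrix on the right by $Y$. By (3), this costs at most $e^{3\eta N}\|Y-I\|$.

We use this to cancel triangular errors. Suppose $j$ lies in the second half of the window and
$$V_j^{-1}XV_j=PU,$$
where $U$ is unit upper triangular and $\|U\|\le3e^{3\eta N}$. Replace $R_j$ by $XR_j$, and take $Y=D_{(u,j]}^{-1}U^{-1}D_{(u,j]}$. The transfer matrix becomes exactly
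$$D_{(j,v]}\,P\,D_{(u,j]} .\tag{4}$$
The matrix $Y-I$ is strictly upper triangular, with entries $(U^{-1})_{ab}\,(D_{(u,j]})_{bb}/(D_{(u,j]})_{aa}$. We have $\|U^{-1}\|\le\|U\|^{k-1}$ and $j-u\ge N/(4J)$. By (3), the cost of applying $Y$ is at most
$$C\exp\big((3k+2)\eta N-gN/(4J)\big).$$
For small $\eta$ this is exponentially small, and hence below $\rho'$.

Each window can now perform any one of the following moves.

*Swap of $i$ and $i+1$.* Take the special index $j$ for $i$, write $z=z_j$, and let $X=I+z^{-1}E_{i+1,i}$. The change in $R_j$ has norm at most $\|R_j\|_F/|z|\le\rho'$. The matrix $V_j^{-1}XV_j$ is block upper triangular. Its diagonal blocks are ones, except on $\{i,i+1\}$, where the block is
$$\begin{pmatrix}1&-z\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1/z&1\end{pmatrix}\begin{pmatrix}1&z\\0&1\end{pmatrix}=\begin{pmatrix}0&-z\\1/z&0\end{pmatrix}\begin{pmatrix}1&2z\\0&1\end{pmatrix}.$$
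Let $P$ equal the first factor on the right on this block, and the identity elsewhere. Then $U=P^{-1}V_j^{-1}XV_j$ is unit upper triangular, with norm at most $2e^{3\eta N}$. By (4), the transfer matrix is the transposition of $i$ and $i+1$ times a diagonal matrix. Its non-zero entries have absolute values in $[e^{-CN},e^{CN}]$.

*Damping.* Take $j$ with $(R_j)_{kk}\le\rho'/2$, and let $X=\operatorname{diag}(1,\dots,1,\zeta)$ for any $\zeta\in[-1,1]$. The change in $R_j$ has norm at most $\rho'$. Let $U$ be $V_j^{-1}XV_j$ with its last diagonal entry replaced by one. Then $V_j^{-1}XV_j=XU$, so (4) gives the transfer matrix $D_{(u,v]}X$.

*Small shear.* Take $Y=I+\xi E_{ab}$ with $a\ne b$ and $|\xi|\le e^{-N}$. The cost is at most $e^{(3\eta-1)N}\le\rho'$, and the transfer matrix is $D_{(u,v]}(I+\xi E_{ab})$.

**Step 4: composing moves.** In $k$ consecutive windows, perform a damping move and then the swaps with $i=k-1,\dots,1$. This permutes the coordinates cyclically. Repeating it $k$ times returns every coordinate to its place and damps each exactly once. Hence any $k^2$ consecutive windows realize every diagonal matrix of norm at most $\beta=e^{-C_3N}$, for a suitable $C_3$.

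Next, let $|y|\le1$ and $a\ne b$. Let $H$ be the identity with entry $(a,a)$ replaced by $e^{-N}$. Use $k^2$ windows to realize $\beta H$. In the next window $(u,v]$, perform the small shear with $\xi=e^{-N}y$. Then use $k^2$ windows to realize $\beta'H^{-1}D_{(u,v]}^{-1}$, where $\beta'=e^{-C_4N}$ makes its norm at most $\beta$. These $2k^2+1$ windows realize
$$\beta\beta'\,H^{-1}(I+\xi E_{ab})H=\beta\beta'\,(I+yE_{ab}).$$

Every orthogonal matrix is a product of $k(k-1)/2$ plane rotations, with angles in $[-\pi/2,\pi/2]$, and a diagonal matrix of signs. A rotation by $\varphi$ is a product of three shears with coefficients $-\tan\frac\varphi2$, $\sin\varphi$ and $-\tan\frac\varphi2$. All three lie in $[-1,1]$.

By the singular value decomposition, any matrix $M'$ is therefore a diagonal matrix of norm $\|M'\|$ with $3k(k-1)/2$ such shears on each side. So the $J$ windows realize every $M'$ of norm at most $\beta(\beta\beta')^{3k(k-1)}$. Taking $M'=MV_0$ and using (3) completes the proof. ∎

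### A.3 Obtaining the Optimal Exponent

Fix a small $\eta'>0$. Divide $[N]$ into $2q+1$ intervals that are alternately short and long, starting and ending with a short one. The $q$ long intervals have length $L=\lfloor(1-\eta')N/q\rfloor$. The short intervals have lengths between $\eta'N/(2q+2)$ and $\eta'N$.

Apply Lemma A.2 to each short interval with radius $\rho/(q+1)$. Apply Lemma D.6 with $t=0$ to each long interval. With probability at least $1-Ce^{-c\rho N}$:

- each short interval can be steered to any matrix of norm at most $\kappa=e^{-C_2\eta'N}$;
- the product over the $a$th long interval has a singular value decomposition $O_a\Sigma_a\widetilde O_a^\top$ with $(\Sigma_a)_{ii}\ge e^{(\lambda_i-\eta')L}$ for all $i$.

Let $Z$ permute $e_1,\dots,e_q$ cyclically and annihilate the other basis vectors. Steer the interval between long intervals $a$ and $a+1$ to $\kappa\widetilde O_{a+1}ZO_a^\top$. The product over all but the two outer intervals becomes
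$$T=\kappa^{q-1}\,O_q\,\Sigma_qZ\,\Sigma_{q-1}\cdots Z\,\Sigma_1\,\widetilde O_1^\top .$$
The factor $\Sigma_qZ\cdots Z\Sigma_1$ sends $e_1,\dots,e_q$ to multiples of distinct basis vectors. Each of them picks up one singular value of each index $1,\dots,q$. Hence
$$\sigma_q(T)\ge\kappa^{q-1}e^{(\Lambda_q-q\eta')L}.$$

Let $M$ have rank at most $q$. Let $B$ be $\kappa$ times a partial isometry from the row space of $M$ into the span of the top $q$ right singular vectors of $T$. Put $A=M(TB)^+$, where $^+$ denotes the pseudoinverse. Then $M=ATB$ and $\|A\|\le\|M\|/(\kappa\sigma_q(T))$.

The two outer intervals can be steered to $B$ and $A$ whenever $\|M\|\le\kappa^{q+1}e^{(\Lambda_q-q\eta')L}$. For small $\eta'$ and large $N$, this bound exceeds $e^{(\Lambda_q/q-\eta)N}$. This proves Theorem 2 with $K=(q+1)K_0$. ∎

## Appendix B. Proofs of Theorem 1, Proposition 1 and Corollary 1

Appendix B.1 reduces statements about G&C to statements about a block, and Appendix B.2 completes the proofs. The probability bounds are vacuous for bounded $d$, so we take $d$ large.

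### B.1 Reduction to Square Gaussian Matrices

Let $\mathbf G$ be a block of length $d$, and put $r=\sqrt{k/m'}\ge1$. Define the weight setting $\operatorname{res}(\mathbf G)$ as follows. Keep the first $m'$ columns of $G_1$ and multiply them by $r$. Keep the first $m$ rows of $G_d$, and leave the other layers unchanged. A sample from the prior is then
$$\theta=\alpha\operatorname{res}(\mathbf G),\qquad\alpha=\|W(\operatorname{res}(\mathbf G))\|_F^{-1/d}.$$

Write $[X]$ for the upper left $m\times m'$ corner of a matrix $X$. If $\theta'=s\alpha\operatorname{res}(\mathbf G+\boldsymbol\Delta)$, then
$$W(\theta')=r(s\alpha)^d\,[\Pi(\mathbf G+\boldsymbol\Delta)],\qquad\|\theta'-s\theta\|\le rs\alpha\|\boldsymbol\Delta\| .\tag{5}$$
Conversely, padding with zeros shows that every $\theta'$ has this form for some $\boldsymbol\Delta$ with $s\alpha\|\boldsymbol\Delta\|\le\|\theta'-s\theta\|$.

Let $y$ be the norm of the first $m$ coordinates of the unit vector in the direction of $\Pi(\mathbf G)e_1$. This direction is uniform. It is also independent of every function of $\mathbf G$ that is invariant under left multiplication of $G_d$ by orthogonal matrices. Since $m\ge2$, we have $\mathbb E[1/y]<\infty$.

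**Lemma B.1.** *For each $\eta>0$, we have $|\log\alpha+\lambda_1|\le\eta$ with prior probability at least $1-Ce^{-cd}$.*

*Proof.* We have $y\|\Pi(\mathbf G)e_1\|\le\|[\Pi(\mathbf G)]\|_F\le\sqrt k\,\|\Pi(\mathbf G)\|$. Apply (2), Lemmas D.1 and D.2, and Markov's inequality for $1/y$. ∎

**Lemma B.2.** *With prior probability at least $1-Ct-Ce^{-cd}$, every $\boldsymbol\Delta$ with $\|\boldsymbol\Delta\|\le t/d$ gives a matrix $[\Pi(\mathbf G+\boldsymbol\Delta)]$ with $\sigma_2\le e^{-gd/2}\sigma_1$.*

*Proof.* Assume $t\le1$, and take $Y$ from Lemma D.5 with $i=1$. It is independent of $y$, so
$$\mathbb P(Yt/d>y/4)\le Ct\,\mathbb E[1/y].$$
Outside this event, the perturbation moves $\Pi(\mathbf G)e_1$ by at most $y/2$ times its norm. The first column of the corner then has norm at least $(y/2)\|\Pi(\mathbf G)e_1\|$.

Let $\eta=g/6$. By Lemmas D.2 and D.3, outside a further event of probability $Ce^{-cd}$, the corner satisfies $\sigma_1\ge e^{(\lambda_1-\eta)d}$ and $\sigma_1\sigma_2\le e^{(\lambda_1+\lambda_2+\eta)d}$. Divide the second bound by the square of the first. ∎

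The next lemma also appears in [1, Appendix B].

**Lemma B.3.** *For large $d$, the prior probability that $\mathcal L_{\rm train}<\epsilon_{\rm train}$ is at least a constant $p_0>0$.*

*Proof.* By Lemma B.2, with probability at least $1/2$, the unit-norm matrix $W(\theta)$ is within $Ce^{-gd/2}$ of a unit-norm rank one matrix. The law of $W(\theta)$ is invariant under orthogonal transformations on both sides. Independent Haar transformations move a unit-norm rank one matrix into any fixed neighborhood of $W^*$ with a fixed positive probability. ∎

Consequently, the probability of any event under G&C is at most $1/p_0$ times its prior probability. **It suffices to prove all our failure bounds under the prior.**

**Lemma B.4.** *There is $\gamma>0$ such that every bad matrix $W$ satisfies $\sigma_2(W)\ge\gamma\max\{1,\sigma_1(W)\}$.*

*Proof.* Let $W_{(1)}$ be a best rank one approximation of $W$, so that $\|W-W_{(1)}\|_F\le\sqrt k\,\sigma_2(W)$. Applying the RIP to $W_{(1)}-W^*$ gives
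$$\|W-W^*\|_F\le r_0+C\sigma_2(W),\qquad r_0=\sqrt{n\epsilon_{\rm train}/(1-\delta)} .$$
The left side exceeds $\sqrt{|\mathcal B|\epsilon_{\rm gen}}$, which is larger than $r_0$. So $\sigma_2(W)$ is bounded below by a positive constant. It follows that $\sigma_1(W)\le1+r_0+C\sigma_2(W)\le C'\sigma_2(W)$. ∎

### B.2 Completing the Proofs

*Proof of Theorem 1.* For part (i), put $4\eta=\log(s/s_q)>0$ and assume the event of Lemma B.1. On this event,
$$(s\alpha)^{-1}\le e^{\Lambda_q/q-3\eta}.\tag{6}$$
Let $M$ have rank at most $q$ and norm at most $e^{\eta d}$. Pad it with zeros to a $k\times k$ matrix $\widetilde M$. By (6), the matrix $\widetilde M/(r(s\alpha)^d)$ lies in the set of Theorem 2 with $N=d$.

Apply that theorem with $\rho=t/(C'd)$, where $C'=\max\{1,\,rse^{\eta-\lambda_1}\}$. By (5), the resulting $\theta'$ has all the required properties. The failure probability is at most $Ce^{-ct}$, since $t\le d$.

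For part (ii), Lemma B.1 shows that $\|\theta'-s\theta\|\le t/d$ corresponds to $\|\boldsymbol\Delta\|\le Ct/d$. Lemma B.2 bounds $\sigma_2/\sigma_1$, and Lemma B.4 shows that $\theta'$ is not bad. ∎

*Proof of Proposition 1.* Put $3\eta=\log(s_q/s)>0$. By (5) and Lemmas B.1 and D.3, with probability at least $1-Ce^{-cd}$, every $\theta'$ within $c\sqrt d$ of $s\theta$ satisfies
$$\sigma_q(W(\theta'))\le r(s\alpha)^d\,\|\wedge^q\Pi(\mathbf G+\boldsymbol\Delta)\|^{1/q}\le re^{-\eta d}.$$
For $q=2$, Lemma B.4 shows that $\theta'$ is not bad.

For $q=q^*$, the matrix $W(\theta')$ is within $Ce^{-\eta d}$ of a matrix of rank less than $q^*$. The square roots of both losses are Lipschitz. If $\theta'$ were bad, then for large $d$ this matrix would be bad for the relaxed thresholds of Definition 1. That contradicts genericity. ∎

*Proof of Corollary 1.* By Lemma B.1 and the law of large numbers, $\|\theta\|=\Theta(\sqrt d)$ in probability. The case $s>s_{q^*}$ follows from Theorem 1. For $s<s_{q^*}$, Proposition 1 gives the lower bound. Moving first to $2\theta$ gives the upper bound.

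The upper bound on the angle follows from the case $s=2$. For the lower bound, suppose a bad $\theta'$ makes an acute angle $\varphi$ with $\theta$. Some positive multiple of $\theta'$ is at distance $\|\theta\|\sin\varphi$ from $\theta$. By Lemma B.4, this multiple represents a matrix with $\sigma_2/\sigma_1\ge\gamma$. Now apply Theorem 1(ii) with $s=1$. ∎

## Appendix C. Proof of Theorem 3

As in Appendix B, we work under the prior. We may assume that $d/\ell$ and $d$ are large, and then $\ell\ge\log d$ is large too. Put $4\eta=\log(s/s_q)$ and assume the event of Lemma B.1.

### C.1 Sharpness and Partial Products

Write $W_{>j}=W_d\cdots W_{j+1}$ and $W_{<j}=W_{j-1}\cdots W_1$. The matrix $W(\theta)$ is affine in each single weight. Its derivative with respect to $(W_j)_{ab}$ is $W_{>j}E_{ab}W_{<j}$, which has rank at most one. Hence
$$S(\theta)=\frac2n\sum_{j,a,b}\|\mathcal A(W_{>j}E_{ab}W_{<j})\|^2 .$$
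As in [10], the RIP now gives, for every weight setting,
$$c\sum_j\|W_{>j}\|^2\|W_{<j}\|^2\le S(\theta)\le C\sum_j\|W_{>j}\|^2\|W_{<j}\|^2 .\tag{7}$$

For a sample from the prior, let $v$ be a top right singular vector of $W_{>j}$ and $u$ a top left singular vector of $W_{<j}$. These can be chosen independently of $G_j$. Since
$$1=\|W(\theta)\|_F\ge\|W_{>j}\|\,\|W_{<j}\|\,|v^\top W_ju|,$$
we have $\|W_{>j}\|\|W_{<j}\|\le1/(\alpha|\xi_j|)$ for a standard Gaussian $\xi_j$. Lemma D.4 gives the bound $S(\theta)=O(d^2)$ stated in Section 4.4.

### C.2 The Upper Bound

Let $L=\lceil C_5\ell\rceil$, where $C_5\ge1$ will be chosen below. Divide $[d]$ into $J$ blocks with lengths in $[L,2L)$.

For the $b$th block $\mathbf G_b$, of length $N$, let $\rho_b$ be the least radius within which the whole set of Theorem 2 can be reached. Here we place no limit on the number of changed layers. The variables $\rho_b$ are independent.

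Theorem 2 gives $\mathbb P(\rho_b>x)\le Ce^{-cxN}$ for $x\le1$. We also always have
$$\rho_b\le\|\mathbf G_b\|+C\sqrt N .$$
To see this, replace all layers but one by $e^{\Lambda_q/q}I$, and solve for the remaining layer. These two bounds and the Cauchy–Schwarz inequality give $\mathbb E\rho_b^4\le C/L^4$.

By Chebyshev's inequality, with probability at least $1-1/J$,
$$\sum_b\rho_b^2\le\frac{CJ}{L^2}\le\frac{C\rho^2}{C_5^3},$$
where $C$ does not depend on $C_5$. Choose $C_5$ so that, by (5), perturbations of sizes $\rho_b$ move $s\theta$ by at most $\rho$ in total. Note that $1/J\le C\ell/d$.

Let $P$ be the orthogonal projector onto the row space of the padded matrix $\widetilde M$. Steer the last block to $(s\alpha)^{-N}\widetilde M/r$, and every other block to $(s\alpha)^{-N}P$. In each case $N$ is the length of that block. These targets are reachable by (6), since $N$ is large. By (5), $W(\theta')=M$.

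It remains to bound the partial products. A chi-squared tail bound gives $\|\mathbf G_b\|^2\le CL$ for all $b$, except with probability at most $Je^{-2L}\le1/d$. Each block of the matrices $s\alpha(G_j+\Delta_j)$ then has Euclidean norm at most $C\sqrt L$.

The spectral norms of the matrices in one block therefore sum to at most $CL$. So any product within a block has norm at most $e^{CL}$. Any product of consecutive complete blocks has norm at most $\max\{1,\|M\|\}$. By (7),
$$S(\theta')\le Cde^{CL}\le e^{C'\ell}.$$
This proves part (i).

### C.3 The Lower Bound

**Lemma C.1.** *Let $Q\in\mathbb R^{k\times k}$ be invertible, and suppose $AQB=I_2$. If $\|AQ\|\|B\|\le\Gamma$ and $\|A\|\|QB\|\le\Gamma$, then $\sigma_i(Q)\le k^2\Gamma^2\sigma_j(Q)$ for some $i<j$.*

*Proof.* Write $Q=\sum_i\sigma_iu_iv_i^\top$. Then $I_2=\sum_iT_i$, where $T_i=\sigma_i(Au_i)(v_i^\top B)$ has rank at most one. Removing any single term leaves a matrix of norm at least one. So at least two terms, say $T_i$ and $T_j$ with $i<j$, have norm at least $1/k$.

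On the other hand, $\|T_i\|\le\|AQ\|\|QB\|/\sigma_i$ and $\|T_j\|\le\sigma_j\|A\|\|B\|$. Multiplying these bounds gives $k^{-2}\le\Gamma^2\sigma_j/\sigma_i$. ∎

Now let $L=\lfloor\eta_0\ell\rfloor$, where $\eta_0>0$ is small. Choose $J=\lfloor(d-2)/L\rfloor\ge d/(2L)$ disjoint blocks of length $L$ among layers $2,\dots,d-1$. Call a block *rigid* if:

- its Euclidean norm is at most $L$;
- after every perturbation of norm at most $t_0/L$, its product is invertible and satisfies $\sigma_i\ge e^{gL/2}\sigma_{i+1}$ for all $i<k$.

By Lemma D.6, for a small constant $t_0$ and large $L$, each block is rigid with probability at least $3/4$. By Hoeffding's inequality, at least $J/2$ blocks are rigid, except with probability $e^{-J/8}\le C\ell/d$.

Let $\theta'=(W_1',\dots,W_d')$ be bad and within $\rho$ of $s\theta$. The corresponding $\boldsymbol\Delta$ has norm at most $C\rho$. The number of blocks on which its norm exceeds $t_0/L$ is at most
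$$\frac{C^2\rho^2L^2}{t_0^2}\le\frac{C^2\eta_0^3}{t_0^2}\cdot\frac dL .$$
This is less than $J/2$ when $\eta_0$ is small. So some rigid block, say layers $a,\dots,b$, is perturbed by at most $t_0/L$. Put $Q=W_b'\cdots W_a'$.

By Lemma B.4 and the singular value decomposition, there are matrices $X,Y$ with $YW(\theta')X=I_2$, $\|X\|=1$ and $\|Y\|\le1/\gamma$. Put $A=YW'_{>b}$ and $B=W'_{<a}X$, so that $AQB=I_2$. By (7),
$$\|AQ\|\|B\|\le\gamma^{-1}\|W_a'\|\,\|W'_{>a}\|\,\|W'_{<a}\|\le CL\sqrt{S(\theta')} .$$
Using layer $b$ in place of layer $a$ gives the same bound for $\|A\|\|QB\|$.

Lemma C.1 and rigidity yield $e^{gL/2}\le CL^2S(\theta')$. Hence $S(\theta')\ge e^{c\ell}$, which proves part (ii). ∎

## Appendix D. Auxiliary Lemmas

Here $\mathbf G$ is a block of length $N$, and $i\in[k]$. A *unit $i$-vector* is a wedge of $i$ orthonormal vectors.

**Lemma D.1.** *Let $\omega$ be a fixed unit $i$-vector. Put $P_l=G_l\cdots G_1$ and $H_l=\|\wedge^iP_l\|/\|\wedge^iP_l\,\omega\|$. Then $\mathbb P(\max_{0\le l\le N}H_l>x)\le C/x$ for all $x>0$.*

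*Proof.* First fix $l$. Let $v$ be the wedge of the top $i$ right singular vectors of $P_l$, so that $1/H_l\ge|\langle v,\omega\rangle|$. By rotational invariance, $|\langle v,\omega\rangle|$ has the law of $|\det O'|$, where $O'$ is an $i\times i$ corner of a Haar orthogonal matrix.

Take the QR decomposition of a $k\times i$ standard Gaussian matrix. It writes the top $i\times i$ block as $X=O'T$, with $T$ independent of $O'$. The variable $|\det X|$ is a product of independent variables $\chi_1,\dots,\chi_i$. Since $\mathbb E[1/\chi_p]<\infty$ for $p\ge2$, we have $\mathbb P(|\det X|\le u)\le Cu$. Therefore
$$\mathbb P(|\det O'|\le u)\;\mathbb P(\det T\le1)\le Cu .$$
So $\mathbb P(H_l>x)\le C_0/x$, with $C_0\ge1$ independent of $l$ and $\omega$.

For the maximum, let $\tau$ be the first $l$ with $H_l>x$. Condition on $G_1,\dots,G_l$ on the event $\tau=l$. Let $w$ be the wedge of the top $i$ left singular vectors of $P_l$, and put $F=\wedge^i(G_N\cdots G_{l+1})$.

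By the first part, $\|Fw\|\ge\|F\|/(2C_0)$ with conditional probability at least $1/2$. In that case,
$$H_N\ge\frac{\|Fw\|\,\|\wedge^iP_l\|}{\|F\|\,\|\wedge^iP_l\,\omega\|}>\frac x{2C_0} .$$
Thus $\mathbb P(\tau\le N)\le2\,\mathbb P(H_N>x/(2C_0))\le4C_0^2/x$. ∎

**Lemma D.2.** *For each $\eta>0$, with probability at least $1-Ce^{-cN}$, every interval $I\subseteq[N]$ and every $i$ satisfy*
$$\Big|\sum_{j\in I}\log(R_j)_{ii}-\lambda_i|I|\Big|\le\eta N .$$

*Proof.* The summands are i.i.d., with a finite moment generating function near zero. Apply the Chernoff bound and a union bound. ∎

**Lemma D.3.** *For each $\eta>0$, with probability at least $1-Ce^{-cN}$, every $\boldsymbol\Delta$ with $\|\boldsymbol\Delta\|\le c\sqrt N$ satisfies*
$$\log\|\wedge^i\Pi(\mathbf G+\boldsymbol\Delta)\|\le(\Lambda_i+\eta)N .$$

*Proof.* By (2) and Lemma D.1, a block of length $L$ satisfies $\mathbb E\log\|\wedge^i\Pi\|\le\Lambda_iL+C$. Fix $L$ so that the right side is at most $(\Lambda_i+\eta/4)L$. For a block of this length and $\beta\ge1$, define
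$$F_\beta(\mathbf G)=\sup_{\boldsymbol\Delta}\Big\{\log\|\wedge^i\Pi(\mathbf G+\boldsymbol\Delta)\|-\beta\|\boldsymbol\Delta\|^2\Big\}.$$
Since $\log\|G_j+\Delta_j\|\le\log(1+\|G_j\|)+\|\Delta_j\|$,
$$F_\beta\le C+i\sum_j\log(1+\|G_j\|).\tag{8}$$
As $\beta\to\infty$, $F_\beta$ decreases almost surely to $\log\|\wedge^i\Pi(\mathbf G)\|$. By monotone convergence, we may fix $\beta$ with $\mathbb EF_\beta\le(\Lambda_i+\eta/2)L$.

Divide $[N]$ into blocks of length $L$ and a shorter remainder, for which (8) also holds. By submultiplicativity, $\log\|\wedge^i\Pi(\mathbf G+\boldsymbol\Delta)\|$ is at most $\beta\|\boldsymbol\Delta\|^2$ plus the sum of $F_\beta$ over these pieces.

By (8), $\mathbb Ee^{F_\beta}<\infty$. The Chernoff bound shows that the sum is at most $(\Lambda_i+3\eta/4)N$ with probability at least $1-Ce^{-cN}$. Choose $c$ so that $\beta c^2\le\eta/4$. ∎

**Lemma D.4.** *Let $Y_1,\dots,Y_N\ge0$ be arbitrarily dependent, with $\mathbb P(Y_j>x)\le C_0/x$ for all $x>0$. Then*
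$$\mathbb P\Big(\sum_jY_j^2>x^2\Big)\le3C_0N/x .$$

*Proof.* We have $\mathbb P(\max_jY_j>x)\le C_0N/x$ and $\mathbb E\min\{Y_j,x\}^2\le2C_0x$. Apply Markov's inequality to the truncated sum. ∎

**Lemma D.5.** *There is a function $Y$ of $\mathbf G$ with $\mathbb P(Y>x)\le CN/x$ for all $x>0$, such that for all $\|\boldsymbol\Delta\|\le1$,*
$$\|\wedge^i\Pi(\mathbf G+\boldsymbol\Delta)\,\omega_i-\wedge^i\Pi(\mathbf G)\,\omega_i\|\le\big(e^{Y\|\boldsymbol\Delta\|}-1\big)\,\|\wedge^i\Pi(\mathbf G)\,\omega_i\| .$$
*Moreover, $Y$ is invariant under left multiplication of $G_N$ by orthogonal matrices.*

*Proof.* Put $T_j=\wedge^iG_j$ and $x_j=\|T_j\cdots T_1\omega_i\|$, with $x_0=1$. Define
$$K_j=\max_{j\le l\le N}\frac{x_j\,\|T_l\cdots T_{j+1}\|}{x_l},\qquad F_j=i\,(1+\|G_j\|_F)^{i-1}\,\frac{x_{j-1}}{x_j},$$
and let $Y=\big(\sum_jF_j^2K_j^2\big)^{1/2}$. The stated invariance is immediate.

The difference $\wedge^i(G_j+\Delta_j)-T_j$ has norm at most $F_j\|\Delta_j\|\,x_j/x_{j-1}$. Expand the perturbed product in these differences. Bound the initial unperturbed segment, applied to $\omega_i$, by its exact norm. Bound the segment that follows a difference at position $j$ by means of $K_j$.

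The ratios of the $x_j$ telescope. So the term with differences at a set of positions $I$ has norm at most
$$x_N\prod_{j\in I}F_jK_j\|\Delta_j\| .$$
Summing over non-empty $I$ and applying the Cauchy–Schwarz inequality proves the deterministic bound.

By Lemma D.4, it remains to show that $\mathbb P(F_jK_j>x)\le C/x$. Recall that $x_j/x_{j-1}=\prod_{a\le i}(R_j)_{aa}$ and $\|G_j\|_F=\|R_j\|_F$.

Suppose $i<k$. Each of these diagonal entries has at least two degrees of freedom, and so has a finite moment of order $-3/2$. Hölder's inequality gives $\mathbb EF_j\le C$. Conditionally on $G_1,\dots,G_j$, Lemma D.1 gives $\mathbb P(K_j>x)\le C/x$. The desired bound follows.

Suppose $i=k$. Then $K_j=1$. With $a=(R_j)_{kk}\sim\chi_1$, we have
$$F_j\le F'\,(1+a)^{k-1}/a,$$
where $F'$ depends only on the other entries of $R_j$ and has finite mean. The factor $(1+a)^{k-1}/a$ exceeds $x$ with probability at most $C/x$, and the bound follows again. ∎

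**Lemma D.6.** *For each $\eta>0$ and all $t\in[0,1]$, with probability at least $1-Ct-Ce^{-cN}$, every $\boldsymbol\Delta$ with $\|\boldsymbol\Delta\|\le t/N$ satisfies*
$$\big|\log\sigma_i(\Pi(\mathbf G+\boldsymbol\Delta))-\lambda_iN\big|\le\eta N\qquad\text{for all }i\in[k].$$

*Proof.* We may assume that $N$ is large. With probability at least $1-Ct$, the variables $Y$ of Lemma D.5 satisfy $Yt/N\le1/3$ for all $i$. Then
$$\|\wedge^i\Pi(\mathbf G+\boldsymbol\Delta)\|\ge\tfrac12\|\wedge^i\Pi(\mathbf G)\,\omega_i\| .$$
By (2) and Lemma D.2, the right side is at least $e^{(\Lambda_i-\eta/2)N}$ with probability at least $1-Ce^{-cN}$. Lemma D.3 gives the upper bound $e^{(\Lambda_i+\eta/2)N}$ with the same probability. The claim follows from the identity $\sigma_i(X)=\|\wedge^iX\|/\|\wedge^{i-1}X\|$. ∎
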